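# Wigner's Semicircle Law of Sparse Random Networks with Adversarial Link Weights

Claude

*Autonomous unpublished manuscript*

**Summary.** Semicircle laws for weighted networks usually assume that the weights are drawn independently of each other and of the network. We show that the randomness of the links can replace this assumption. Consider $n$ nodes and independent links of probability at most $p$, where $1/n\le p=o(1)$, and let $\kappa$ solve $\kappa\log(\kappa/np^2)=\log n$. With high probability, the following holds simultaneously for all real symmetric matrices that are supported on the network and have rows of Euclidean norm at most 1: entries of size $o(\kappa^{-1/2})$ affect the asymptotic eigenvalue distribution only through their squares. If all entries are this small and the row norms tend to 1, the limit is the semicircle distribution.

We apply this to the normalized Laplacian matrix of any weighting in which almost all nodes have nearly the same total weight and total squared weight. When the effective degree $k$ of the weighting satisfies $k\gg\kappa$, three network statistics determine the asymptotic eigenvalue distribution. In Erdős–Rényi networks $\kappa$ is the threshold: for $1\ll k\ll\kappa$, some such weighting puts half of the eigenvalues at one point.

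## 1. Introduction

The strengths of the ties in a large social network are hard to measure. They also depend on the network itself. For example, two people with many common friends tend to be close. A spectral theory for such networks should therefore need few measurements and assume little about how the weights arose.

Random matrix theory meets the first requirement. Chung, Lu and Vu [2] gave a semicircle law for unweighted networks with given expected degrees. Their argument treats an approximation of the normalized Laplacian matrix, and Chen, Chen and Zhu [3] proved the law for the matrix itself. Random regular networks are treated in [4–6], with independent weights in [6]. Sakumoto and Aida [1] added independent, identically distributed weights to the model of [2]. They expressed the radius of the semicircle through the average degree and the first two moments of the weights, so that individual weights need not be known.

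These results describe a typical weighting. Much less is known about all weightings. When the average degree is $n^{o(1)}$, short cycles are rare and tree approximations such as that of [5] are available. At polynomial degrees, every typical link lies on many cycles of bounded length, and the weights can be chosen to favor them. The closest work we know is that of Augeri [7]. For Erdős–Rényi networks with $\log n\ll np\ll n$ and bounded, centered, independent weights, she showed that deviations of probability $e^{-O(n^2p)}$ occur only near solutions of quadratic vector equations. This already constrains every choice of signs. It concerns normalized entries of size $O((np)^{-1/2})$, however, and so excludes weightings concentrated on a vanishing fraction of the links.

Here we allow the weights to be any function of the network. We prove that all entries much smaller than $\kappa^{-1/2}$ act on the eigenvalue distribution as independent noise would, where $\kappa$ is the scale of the largest number of common neighbors of two nodes. For $p\le n^{-1/2-c}$, $\kappa$ is bounded. The hypotheses of our semicircle law are then the classical Lindeberg and row-sum conditions, with no randomness required of the weights. When $\kappa\to\infty$, we show that the law fails below the threshold.

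The proof computes the relevant part of the resolvent from a small sample of the links, and then takes a union bound over samples rather than over weightings. The sampling process is a variant of Campbell's randomized Hamiltonian simulation [8]. Encoding by a small sample is the idea behind graph and hypergraph containers [9–11]. The final interpolation is in the spirit of Lindeberg's method [12].

Section 2 fixes the notation. Section 3 states and proves the law. Section 4 gives examples, including the failure below the threshold, and Section 5 lists open questions.

## 2. Preliminary

### 2.1 Spectral Graph Theory

Let $G$ be a simple network with nodes $1,\dots,n$ and link set $E$. Let $\vec E$ be the set of ordered pairs $(i,j)$ with $\{i,j\}\in E$. A matrix $X$ is *supported on $G$* if it is real symmetric and vanishes outside $\vec E$. It is *admissible* if, in addition, $\sum_jX_{ij}^2\le1$ for every $i$.

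A *weighting* is a nonzero, nonnegative matrix $A=(w_{ij})$ supported on $G$. With $d_i=\sum_jw_{ij}$ and $D=\operatorname{diag}(d_i)$, its normalized Laplacian matrix is
$$N=I-D^{-1/2}AD^{-1/2},$$
where $d_i^{-1/2}=0$ if $d_i=0$. Let $\bar\omega=2|E|/n$, and let $\langle w\rangle$ and $\langle w^2\rangle$ denote averages over $E$. We define the radius and the *effective degree* by
$$\tilde r=\frac{2}{\sqrt{\bar\omega}}\frac{\sqrt{\langle w^2\rangle}}{\langle w\rangle},\qquad k_{\rm eff}=\frac{\bar\omega\langle w^2\rangle}{\max w_{ij}^2}.$$
The first expression is the empirical form of the radius in [1]. A sequence of weightings is *balanced* if, uniformly over all but $o(n)$ nodes $i$,
$$\sum_jw_{ij}=(1+o(1))\,\bar\omega\langle w\rangle,\qquad \sum_jw_{ij}^2=(1+o(1))\,\bar\omega\langle w^2\rangle .$$

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm. For a set $F$ of unordered pairs, $B|_F$ keeps the entries $B_{ij}$ with $\{i,j\}\in F$ and sets the others to zero.

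Let $\mu_X$ be the empirical eigenvalue distribution of $X$, and let $\mu_{\rm sc}$ be the semicircle distribution on $[-2,2]$. The bounded Lipschitz distance $d_{\rm BL}$ metrizes weak convergence. We use two standard facts [13]: $d_{\rm BL}(\mu_X,\mu_{X'})\le\|X-X'\|_2/\sqrt n$, and perturbations of rank $o(n)$ do not change limiting distributions.

### 2.2 Random Matrix Theory

A random network is *$p$-spread* if $\mathbb P[F\subset E]\le p^{|F|}$ for every set $F$ of pairs. This holds when links are independent with probabilities at most $p$, as in the Erdős–Rényi network $G(n,p)$. In the *Chung–Lu network*, links are independent with probabilities $\min\{1,\omega_i\omega_j/(n\omega_{\rm avg})\}$, where $\omega_i>0$ and $\omega_{\rm avg}=n^{-1}\sum_i\omega_i$.

For $1/n\le p\le1/2$, let $\kappa=\kappa(n,p)$ be the unique number greater than $np^2$ with
$$\kappa\log\frac{\kappa}{np^2}=\log n. \tag{1}$$
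The left side is increasing in $\kappa$. It follows that $1\le\kappa\le n$ and
$$\log n\le2\kappa\log(1/p),\qquad \kappa(n,ap)\le a^2\kappa(n,p)\quad(a\ge1). \tag{2}$$
Moreover, $\kappa\le1/(2c)$ if $p\le n^{-1/2-c}$, and $\kappa\le e\,np^2$ if $np^2\ge\log n$. Whenever $p\to0$ and $np\to\infty$, we have $\kappa=o(np)$.

Let $H$ be real symmetric, and let $S$ be symmetric with nonnegative entries. For $\operatorname{Im}z>0$, the *Dyson equation*
$$m_i=\Big[\big(H-z-\operatorname{diag}(Sm)\big)^{-1}\Big]_{ii},\qquad i=1,\dots,n, \tag{3}$$
has a unique solution with all $\operatorname{Im}m_i>0$ [14]. The average $n^{-1}\sum_im_i(z)$ is the Stieltjes transform of a probability measure [15], which we denote by $\nu_{H,S}$. This measure is the usual prediction for $H$ plus independent centered noise with variances $S_{ij}$. Note that $\nu_{H,0}=\mu_H$, and that (3) is the quadratic vector equation when $H=0$.

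Tightness and the continuity theorem for Stieltjes transforms give the following fact.

**(S)** For every $\varepsilon>0$ there is $\eta>0$ with this property. If two probability measures, one with second moment at most 1, have Stieltjes transforms within $\eta$ of each other on the disc $|z-3\mathrm i|\le1/2$, then their distance $d_{\rm BL}$ is at most $\varepsilon$.

## 3. Wigner's Semicircle Law with Adversarial Weights

**Theorem 1.** *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds. Let $G$ be $p$-spread with $1/n\le p\le\delta$. With probability at least $1-2^{-n}$, every admissible $X$ and every $0<s\le\delta\kappa^{-1/2}$ satisfy*
$$d_{\rm BL}\big(\mu_X,\ \nu_{X^{\rm st},S^{\rm wk}}\big)\le\varepsilon,$$
*where $X^{\rm st}_{ij}=X_{ij}\mathbf 1\{|X_{ij}|>s\}$ and $S^{\rm wk}_{ij}=X_{ij}^2\mathbf 1\{|X_{ij}|\le s\}$.*

**Theorem 2.** *Let $G$ be a Chung–Lu network with $1\le\omega_{\rm avg}=o(n)$, and let $\kappa=\kappa(n,\omega_{\rm avg}/n)$. Let $X$ be supported on $G$, with any dependence on $G$. Suppose that, in probability,*
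$$\frac1n\sum_i\Big|\sum_jX_{ij}^2-1\Big|\to0,\qquad \frac1n\sum_{i,j}X_{ij}^2\mathbf 1\{\kappa X_{ij}^2>\gamma\}\to0\quad\text{for every }\gamma>0. \tag{4}$$
*Then $\mu_X\to\mu_{\rm sc}$ in probability.*

**Corollary 3.** *On the network of Theorem 2, choose weightings in any way. Suppose that they are balanced with high probability and that $k_{\rm eff}/\kappa\to\infty$ in probability. Then the eigenvalue distribution of $2(I-N)/\tilde r$ converges to $\mu_{\rm sc}$ in probability.*

**Remark.** Since $X$ may be selected after $G$ is seen, these are worst-case statements. Theorem 2 makes no assumption on the individual $\omega_i$. For unbalanced weightings, it can be applied directly to $X=\sqrt n\,(I-N)/\|I-N\|_2$. The first condition in (4) then says that the two-step return probabilities of the random walk are asymptotically equal on average.

The proof concerns the quantity $R_{ij}+H_{ij}R_{ii}R_{jj}$ on a link $\{i,j\}$, where $R$ is a resolvent of $H$. To leading order, it is the contribution of the paths from $i$ to $j$ that avoid this link. We show that no weighting can make it large on average over the weak links.

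Throughout the proof, $G$ is $p$-spread and $1/n\le p\le1/11$. The letter $C$ denotes absolute constants.

### 3.1 Two Properties of the Random Network

The first property says that $G$ has little overlap with its relabeled copies, apart from links that stay in place.

**Lemma 4.** *With probability at least $1-n^{-n}$, all nonnegative matrices $Q,Q'$ with row and column sums at most 1 satisfy*
$$\sum_{\substack{(i,j),(a,b)\in\vec E\\ \{a,b\}\ne\{i,j\}}}Q_{ia}Q'_{bj}\le28\,n\kappa. \tag{5}$$

*Proof.* Each such matrix is entrywise at most a doubly stochastic matrix. By Birkhoff's theorem, it suffices to treat permutation matrices. Thus we fix permutations $\pi,\pi'$ and count the pairs $(i,j)$ for which $\{i,j\}$ and $\{\pi i,\pi'j\}$ are distinct links.

A link is used by at most four counted pairs. If there are $7M$ counted pairs, a greedy choice therefore gives $M$ of them that use $2M$ distinct links. For $M=\lceil3n\kappa\rceil$, Eq. (1) bounds the probability of this by
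$$\binom{n^2}{M}p^{2M}\le\Big(\frac{np^2}{\kappa}\Big)^{3n\kappa}=n^{-3n}.$$
There are at most $n^{2n}$ choices of $(\pi,\pi')$. ∎

The second property says that a matrix with a short description has little mass on $G$, apart from a few links.

Let $\mathcal D$ be the set of diagonal matrices $\zeta$ with $\operatorname{Im}\zeta_{ii}\ge1$ and $|\zeta_{ii}|\le5$. For an integer $M\ge n\kappa$, a *code of size $M$* is a triple $(Z,Z',\zeta)$ such that:

- $Z$ and $Z'$ are real symmetric, with zero diagonal and entries in $n^{-1/2}\mathbb Z$;
- each of them has Frobenius norm at most $\sqrt n$ and at most $M$ nonzero entries above the diagonal;
- $\zeta\in\mathcal D$ has entries in $n^{-1}(\mathbb Z+\mathrm i\mathbb Z)$.

A *rule* is a map from codes to complex $n\times n$ matrices that does not depend on $G$.

**Lemma 5.** *Fix a rule. With probability at least $1-2p^n$, the following holds for every $M\ge n\kappa$ and every code of size $M$. If $B$ is the matrix assigned to the code, there is $F\subset E$ with*
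$$|F|\le CM,\qquad \big\|B|_{E\setminus F}\big\|_2\le Cp^{1/4}\|B\|_2. \tag{6}$$

*Proof.* We first count codes. Since $M\ge n^2p^2$,
$$\sum_{l\le M}\binom{n^2}{l}\le p^{-2M}(1+p^2)^{n^2}\le(e/p^2)^M.$$
This bounds the number of supports of $Z$. Given a support with $l$ pairs, the absolute values of the corresponding entries of $\sqrt nZ$ are positive integers with sum at most $n^2$. They have at most $\binom{n^2}{l}$ choices, and their signs have at most $2^M$. The same count applies to $Z'$. By (2), $\zeta$ has at most $(11n)^{2n}\le p^{-8M}$ choices. Hence there are at most $p^{-C_1M}$ codes of size $M$, for an absolute constant $C_1$.

Fix a code with $B\ne0$. For each pair $f=\{i,j\}$, put
$$c_f=\min\Big\{1,\ \frac{M(|B_{ij}|^2+|B_{ji}|^2)}{p^{1/2}\|B\|_2^2}\Big\},$$
so that $\sum_fc_f\le Mp^{-1/2}$. Let $e^\lambda=p^{-1/2}$. Expanding the product over pairs and using the spread property gives
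$$\mathbb E\exp\Big(\lambda\sum_{f\in E}c_f\Big)\le\prod_f\big(1+p(e^{\lambda c_f}-1)\big)\le\exp\Big(pe^\lambda\sum_fc_f\Big)\le e^M.$$
For a large absolute constant $C_2$, the event $\sum_{f\in E}c_f>C_2M$ thus has probability at most $p^{(C_1+1)M}$. Outside this event, $F=\{f\in E:c_f=1\}$ satisfies (6). Summing over codes and over $M\ge n\kappa\ge n$ finishes the proof. ∎

### 3.2 Computing the Resolvent from a Sample of Links

For real symmetric $H$, $\zeta\in\mathcal D$ and $0<\tau\le\infty$, put
$$P_H(t)=e^{-\mathrm it(H-\zeta)},\qquad R_\tau(H)=\mathrm i\int_0^\tau P_H(t)\,dt .$$
Then $\|P_H(t)\|\le e^{-t}$ and $R_\infty(H)=(H-\zeta)^{-1}$. Duhamel's formula gives
$$\|P_H(t)-P_{H'}(t)\|_2\le te^{-t}\|H-H'\|_2. \tag{7}$$

Now let $H=Z+Y$ with $Z,Y$ real symmetric and $Y$ of zero diagonal. Write $P=P_H$ and $R=R_\infty(H)$, and define
$$\Delta_{ij}(t)=P_{ij}(t)+\mathrm iY_{ij}\int_0^tP_{ii}(t-u)P_{jj}(u)\,du,\qquad \Delta_\tau=\mathrm i\int_0^\tau\Delta(t)\,dt.$$
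Integrating the convolution and using (7), we get
$$(\Delta_\infty)_{ij}=R_{ij}+Y_{ij}R_{ii}R_{jj},\qquad \|\Delta(t)-P_Z(t)\|_2\le2te^{-t}\|Y\|_2. \tag{8}$$

Fix $T\ge1$ and $0<\rho\le1$. The letter $K$ denotes constants depending only on $T$ and $\rho$. Give every pair $f=\{a,b\}$ an independent Poisson clock $\Pi_f$ of rate $\rho$. Let $\Gamma_f$ be the matrix with entries 1 at $(a,b)$ and $(b,a)$ and zeros elsewhere.

Define $U(t)$ as follows. Start from $U(0)=I$, and let $\dot U=-\mathrm i(Z-\zeta)U$ between rings. When $f$ rings, multiply $U$ on the left by $I-\mathrm i\rho^{-1}Y_f\Gamma_f$. Put
$$\hat R(Z,Y,\zeta)=\mathrm i\int_0^TU(t)\,dt .$$
If $\mathcal P$ is the set of pairs that ring by time $T$, then $\hat R(Z,Y,\zeta)=\hat R(Z,Y|_{\mathcal P},\zeta)$.

**Lemma 6.** *Suppose that $G$ satisfies (5) and that $Y$ is admissible with $|Y_{ij}|\le y$. With expectation taken over the clocks,*
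$$\mathbb E\|\hat R\|_2^2\le Kn,\qquad \mathbb E\big\|(\hat R-\Delta_T)|_{E\setminus\mathcal P}\big\|_2^2\le Ky^2\kappa n .$$

*Proof.* All moments of $U(t)$ are finite, because the number of rings is Poisson. Between rings, the evolution does not increase the norm of a vector $v$. A ring of $f$ increases $\|v\|^2$ by exactly $\rho^{-2}Y_f^2\|\Gamma_fv\|^2$, and
$$\sum_fY_f^2\|\Gamma_fv\|^2=\sum_a|v_a|^2\sum_bY_{ab}^2\le\|v\|^2 .$$
By Gronwall's inequality, the matrix $Q_{ij}(t)=\mathbb E|U_{ij}(t)|^2$ has column sums at most $e^{t/\rho}$. Each factor of $U(t)$ equals its transpose, so time reversal shows that $U(t)^{\mathsf T}$ has the same law as $U(t)$. The row sums therefore obey the same bound. This proves the first claim.

Since $\sum_fY_f\Gamma_f=Y$, compensating the clocks turns the drift of $U$ into $-\mathrm i(H-\zeta)U$. Variation of constants gives
$$U(t)=P(t)+\sum_{f\in E}\xi^f(t),\qquad \xi^f(t)=-\frac{\mathrm iY_f}{\rho}\int_0^tP(t-u)\,\Gamma_f\,U(u-)\,\big(d\Pi_f(u)-\rho\,du\big).$$
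For fixed $i,j,t$, the variables $\xi^f_{ij}(t)$ are orthogonal in $L^2$. For $f=\{a,b\}$, the isometry for compensated Poisson integrals gives
$$\mathbb E|\xi^f_{ij}(t)|^2\le\frac{2y^2}{\rho}\int_0^t\Big(|P_{ia}(t-u)|^2Q_{bj}(u)+|P_{ib}(t-u)|^2Q_{aj}(u)\Big)du .$$
The matrix $(|P_{ia}|^2)$ has row and column sums at most 1. Summing this bound directly, and then by means of (5), we obtain for $t\le T$
$$\mathbb E|U_{jj}(t)-P_{jj}(t)|^2\le Ky^2,\qquad \sum_{(i,j)\in\vec E}\mathbb E\Big|\sum_{f\ne\{i,j\}}\xi^f_{ij}(t)\Big|^2\le Ky^2\kappa n. \tag{9}$$

If the link $\{i,j\}$ is not in $\mathcal P$, only the compensator contributes to $\xi^{\{i,j\}}$. Hence
$$U_{ij}(t)-\Delta_{ij}(t)=\sum_{f\ne\{i,j\}}\xi^f_{ij}(t)+\mathrm iY_{ij}\int_0^t\Big[P_{ii}(t-u)\big(U_{jj}(u)-P_{jj}(u)\big)+P_{ij}(t-u)U_{ij}(u)\Big]du .$$
We sum the expected squared moduli of the three terms on the right over all of $\vec E$. The first gives at most $Ky^2\kappa n$ by (9). The second gives at most $Ky^2\sum Y_{ij}^2\le Ky^2n$, also by (9). The third gives at most $Ky^2\sup_{u\le T}\sum Q_{ij}(u)\le Ky^2n$. Integrating over $t\le T$ proves the second claim. ∎

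### 3.3 Summation over the Scales of the Weights

The entries of $X$ may have many different orders of magnitude. Let $X$ be admissible and $0<s\le\delta\kappa^{-1/2}$, with $\delta\le1/4$. Choose $h_0\ge1$ such that $s_0=2^{h_0}s$ lies in $(\frac12\kappa^{-1/2},\kappa^{-1/2}]$, and put
$$s_h=2^{-h}s_0,\qquad J=\lfloor\log_2(1/p)\rfloor .$$
Then $s_{h_0}=s$, $2^{-h_0}\le2\delta$ and $s_{J+1}\le n^{-1/2}$.

For $h\ge0$, let $X_h$ keep the entries of $X$ of modulus greater than $s_{h+1}$, and let $E_h$ be the set of links that carry them. Put $X_{-1}=0$ and
$$Y_h=X_h-X_{h-1},\qquad M_h=\lceil n\kappa\rceil+|E_h|,\qquad \alpha_h=s_h\sqrt{M_h}.$$
We have
$$\|Y_h\|_2\le2\alpha_h,\qquad \sum_{h\ge0}\alpha_h^2\le\frac83n+\sum_{f\in E}\ \sum_{h:\,s_h<2|X_f|}s_h^2\le6n. \tag{10}$$
For $h=0$, the first inequality uses $\|Y_0\|_2^2\le n\le4\alpha_0^2$. Define
$$\mathcal E_h=\sup\ \sum_{i,j}\big|(Y_h)_{ij}\big|\,\big|R_{ij}+H_{ij}R_{ii}R_{jj}\big|,$$
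where the supremum is over $H=X_{h-1}+\theta Y_h$ with $0\le\theta\le1$ and over $R=(H-\zeta)^{-1}$ with $\zeta\in\mathcal D$.

**Lemma 7.** *For every $\eta>0$ there is $\delta>0$ such that the following holds for $p\le\delta$. With probability at least $1-2^{-n}$, we have $|E|\le6n^2p$, and all $X,s$ as above satisfy $\sum_{h=h_0}^J\mathcal E_h\le\eta n$.*

*Proof.* Fix an integer $L\ge1$ and parameters $T,\rho$, to be chosen in terms of $\eta$. Take $\delta$ so small that $h_0\ge L$. We require four properties of $G$.

1. $|E|\le6n^2p$. By a union bound over sets of $\lceil6n^2p\rceil$ pairs, this fails with probability at most $4^{-n}$.
2. Inequality (5) holds.
3. The conclusion of Lemma 5 holds for the two rules $R_\tau(Z)-R_\tau(Z')$, $\tau\in\{T,\infty\}$.
4. With probability at least $3/4$ over the clocks, the conclusion of Lemma 5 holds for $\hat R$.

For each realization of the clocks, $\hat R$ is a rule. By Fubini's theorem and Markov's inequality, property 4 therefore fails with probability at most $8p^n$. The total failure probability is at most $4^{-n}+n^{-n}+12p^n\le2^{-n}$.

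Fix such a $G$, and then fix $X,s,h,\theta,\zeta$ with $h_0\le h\le J$. The seminorm $[B]=\sum_{i,j}|(Y_h)_{ij}||B_{ij}|$ depends only on $B|_{E_h}$ and satisfies
$$[B]\le2\alpha_h\|B\|_2,\qquad [B|_F]\le s_h\sqrt{2|F|}\,\|B\|_2. \tag{11}$$

*Step 1: rounding.* Round the entries of $H$ toward zero to multiples of $n^{-1/2}$. Round the real and imaginary parts of $\zeta$ toward zero to multiples of $1/n$, which keeps $\zeta$ in $\mathcal D$. By property 1 and the resolvent identity, $H$ and $R$ change by at most $C\sqrt{pn}$ in Frobenius norm. So does $(H_{ij}R_{ii}R_{jj})$, because $H$ is admissible. Thus rounding changes the sum to be estimated by at most $C\alpha_h\sqrt{pn}$.

From now on $H$ and $\zeta$ are rounded. Let $Z_g$ be the rounding of $X_g$, and put
$$Z=Z_{h-L},\qquad Y=H-Z,\qquad \beta_h=\sum_{h-L<g\le h}\alpha_g .$$
Then $Y$ is admissible, vanishes outside $E_h$, and satisfies $|Y_{ij}|\le2^{L-h}\kappa^{-1/2}$ and $\|Y\|_2\le2\beta_h$. On the support of $Y_h$ we have $H_{ij}=Y_{ij}$. By (8), the sum to be estimated is $[\Delta_\infty]$.

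*Step 2: much larger entries.* Let $\tau\in\{T,\infty\}$. The matrix $R_\tau(Z_g)-R_\tau(Z_{g-1})$ comes from a code of size $M_g$, and has Frobenius norm at most $2\alpha_g$ by (7). Also $[R_\tau(0)]=0$, because $R_\tau(0)$ is diagonal. Telescoping and applying (6) and (11), we get
$$[R_\tau(Z)]\le C\sum_{g=0}^{h-L}\big(2^{g-h}\alpha_g^2+p^{1/4}\alpha_h\alpha_g\big). \tag{12}$$

*Step 3: entries of comparable size.* By Lemma 6 and Markov's inequality, each of the bounds
$$|\mathcal P\cap E_h|\le8\rho TM_h,\qquad\|\hat R\|_2^2\le8Kn,\qquad\big\|(\hat R-\Delta_T)|_{E\setminus\mathcal P}\big\|_2^2\le8K\,4^{L-h}n$$
fails with probability at most $1/8$. By property 4, some realization of the clocks satisfies all three bounds together with the conclusion of Lemma 5.

For this realization, $\hat R$ comes from the code $(Z,Y|_{\mathcal P},\zeta)$, of size $M_{h-L}+|\mathcal P\cap E_h|$. Let $F$ be the union of its exceptional set in (6) and $\mathcal P\cap E_h$. Then
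$$|F|\le C(M_{h-L}+\rho TM_h),\qquad \big[\Delta_T|_{E\setminus F}\big]\le K\alpha_h\big(p^{1/4}+2^{L-h}\big)\sqrt n. \tag{13}$$

*Step 4: summation.* Put $\Theta_\tau=\Delta_\tau-R_\tau(Z)$. By (8),
$$\|\Theta_\infty\|_2\le4\beta_h,\qquad \|\Theta_\infty-\Theta_T\|_2\le8Te^{-T}\beta_h .$$
On $F$ we write $\Delta_\infty=R_\infty(Z)+\Theta_\infty$. Outside $F$ we write
$$\Delta_\infty=\Delta_T+(\Theta_\infty-\Theta_T)+R_\infty(Z)-R_T(Z).$$
With (11) and (13), this gives
$$[\Delta_\infty]\le[R_\infty(Z)]+[R_T(Z)]+\big[\Delta_T|_{E\setminus F}\big]+C\beta_h\Big(2^{-L}\alpha_{h-L}+\big(\sqrt{\rho T}+Te^{-T}\big)\alpha_h\Big).$$
Insert (12) and (13), and add the rounding error. The resulting bound does not depend on $\theta$ or $\zeta$. By (10), $\sum_h\beta_h^2\le6L^2n$, so the Cauchy–Schwarz inequality yields
$$\frac1n\sum_{h=h_0}^J\mathcal E_h\le CL\big(2^{-L}+Te^{-T}+\sqrt{\rho T}\big)+K\big(p^{1/4}(J+1)+2^L\delta\big).$$
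Choose $L$, then $T$, then $\rho$, so that the first term is at most $\eta/2$. Since $J\le\log_2(1/p)$, the second term is at most $\eta/2$ for small $\delta$. ∎

### 3.4 Proofs of the Theorems

*Proof of Theorem 1.* We work on the event of Lemma 7. Move $H$ along the straight segments
$$X^{\rm st}=X_{h_0-1}\to X_{h_0}\to\dots\to X_J\to X .$$
If $h_0>J$, use the single segment from $X^{\rm st}$ to $X$. Along the path put $S_{ij}=X_{ij}^2-H_{ij}^2\ge0$. The pair $(H,S)$ then moves from $(X^{\rm st},S^{\rm wk})$ to $(X,0)$.

For $|z-3\mathrm i|\le1$, let $m$ solve (3), and put $\zeta=z+\operatorname{diag}(Sm)$ and $R=(H-\zeta)^{-1}$. Then $\|R\|\le1/2$, $m_i=R_{ii}$ and $\zeta\in\mathcal D$. The derivative of the right side of (3) with respect to $m$ has norm at most $1/4$ on $\ell^\infty$. By the implicit function theorem, $m$ is smooth along each segment and holomorphic in $z$.

Consider the usual potential of the Dyson equation,
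$$\Psi(H,z)=\operatorname{Tr}\log\big(\mathrm i(H-\zeta)\big)+\tfrac12m^{\mathsf T}Sm .$$
The principal logarithm is defined, because the spectrum of $\mathrm i(H-\zeta)$ lies in the right half-plane. On differentiating, the terms containing $dm$ cancel since $m_i=R_{ii}$. Using $dS_{ij}=-2H_{ij}\,dH_{ij}$, we find
$$d\Psi=\sum_{i,j}\big(R_{ij}+H_{ij}R_{ii}R_{jj}\big)\,dH_{ij}-\Big(\sum_im_i\Big)dz. \tag{14}$$

On the segment from $X_{h-1}$ to $X_h$, $\Psi$ therefore changes by at most $\mathcal E_h$. On the last segment, each entry changes by at most $n^{-1/2}$, so its Frobenius length is at most $C\sqrt{pn}$. The matrix multiplying $dH$ in (14) has Frobenius norm at most $2\sqrt n$. Altogether,
$$|\Psi(X,z)-\Psi(X^{\rm st},z)|\le(\eta+C\sqrt p)\,n\qquad\text{for }|z-3\mathrm i|\le1 .$$
By (14) and Cauchy's estimate, the Stieltjes transforms of $\mu_X$ and $\nu_{X^{\rm st},S^{\rm wk}}$ differ by at most $2(\eta+C\sqrt p)$ on $|z-3\mathrm i|\le1/2$. Since $\mu_X$ has second moment at most 1, (S) proves the theorem for small $\eta$ and $\delta$. ∎

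*Proof of Theorem 2.* Fix $0<\varepsilon<1$, and take $\delta$ from Theorem 1. At most $\varepsilon n$ nodes have $\omega_i>\omega_{\rm avg}/\varepsilon$. Removing their links leaves a $p'$-spread network with $p'=\omega_{\rm avg}/(n\varepsilon^2)$. By (2), $\kappa(n,p')\le\varepsilon^{-4}\kappa$.

Form $X'$ from $X$ by setting the following to zero:

- the rows and columns of those nodes;
- the rows and columns with $\sum_jX_{ij}^2>2$;
- all entries with $\kappa X_{ij}^2>\delta^2\varepsilon^4$.

Put $S_{ij}=(X'_{ij})^2$ and $b_i=\sum_jS_{ij}\le2$. By (4), with high probability,
$$\|X-X'\|_2^2\le3\varepsilon n,\qquad\sum_i|b_i-1|\le3\varepsilon n .$$
Apply Theorem 1 to $X'/\sqrt2$ with $s=\delta\,\kappa(n,p')^{-1/2}$. There are no entries above $s$, so with high probability
$$d_{\rm BL}(\mu_X,\nu_{0,S})\le\sqrt{3\varepsilon}+\sqrt2\,\varepsilon .$$

Let $m$ solve (3) with $H=0$, and let $m_{\rm sc}=-1/(z+m_{\rm sc})$ be the Stieltjes transform of $\mu_{\rm sc}$. Subtracting the two equations gives
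$$m_i-m_{\rm sc}=m_im_{\rm sc}\Big(\sum_jS_{ij}(m_j-m_{\rm sc})+(b_i-1)m_{\rm sc}\Big).$$
For $\operatorname{Im}z\ge2$ we have $|m_i|,|m_{\rm sc}|\le1/2$. Summing over $i$ and rearranging,
$$\sum_i|m_i-m_{\rm sc}|\le\frac14\sum_i|b_i-1|\le\varepsilon n .$$
Apply (S) and let $\varepsilon\to0$. ∎

*Proof of Corollary 3.* Put $X=A/\sqrt{\bar\omega\langle w^2\rangle}$. The numbers $b_i=\sum_jX_{ij}^2$ have average exactly 1, so balance gives
$$\sum_i|b_i-1|=2\sum_i(1-b_i)_+=o(n).$$
Also $\kappa X_{ij}^2\le\kappa/k_{\rm eff}\to0$. Hence Theorem 2 applies to $X$.

We have $2(I-N)/\tilde r=\Lambda X\Lambda$, where $\Lambda=\sqrt{\bar\omega\langle w\rangle}\,D^{-1/2}$. All but $o(n)$ diagonal entries of $\Lambda$ equal $1+o(1)$. Setting the exceptional rows and columns to zero changes $X$ and $\Lambda X\Lambda$ by matrices of rank $o(n)$. After this, they differ by $o(\sqrt n)$ in Frobenius norm, so they have the same limiting distribution. ∎

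## 4. Examples

### 4.1 All Regular Subnetworks and All Signs

Let $G=G(n,p)$ with $p\to0$ and $np\to\infty$, and let $k\gg\kappa$. Apply Theorem 2 to the worst choice of a $k$-regular spanning subnetwork and of signs on its links. With high probability, all the resulting signed adjacency matrices, divided by $\sqrt k$, are uniformly close to the semicircle law.

For $p=n^{-0.6}$, the average degree is about $n^{0.4}$, and every $k\to\infty$ is allowed. For $p=n^{-0.3}$, the average degree is about $n^{0.7}$, and the condition is $k\gg n^{0.4}$.

### 4.2 Failure below the Threshold

Below $\kappa$, the weights can give pairs of nodes identical neighborhoods.

**Theorem 8.** *Let $G=G(n,p)$ with $1/n\le p=o(1)$. Let $k$ be even, with $k\to\infty$ and $k=o(\kappa)$. With high probability, $G$ has a balanced weighting with values in $\{0,1\}$ and $k_{\rm eff}=(1+o(1))k$, for which $N$ has the eigenvalue 1 with multiplicity at least $n/2$.*

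*Proof.* Since $\kappa\to\infty$, we have $p\ge n^{-1/2-o(1)}$. Fix a small $\gamma>0$ and put $M=\lceil\gamma n\rceil$. We first show that the following holds with high probability:

> (∗) For all disjoint sets $V_1,V_2,V_3$ of $M$ nodes, some node of $V_1$ and some node of $V_2$ have at least $k$ common neighbors in $V_3$.

By Chernoff's bound and a union bound, with high probability any two disjoint sets of at least $M/2$ nodes have link density at least $p/2$. On this event, $V_3$ contains $q=\lfloor1/p\rfloor$ disjoint sets of size $\ell=\lceil Mp/4\rceil$, each inside the neighborhood of some node of $V_1$. They can be chosen one at a time, because $q\ell\le M/2$.

Fix a triple, and condition on links between $V_1$ and $V_3$ for which such sets exist. The links between $V_2$ and $V_3$ remain independent. The triple therefore violates (∗) with probability at most $e^{-\phi qM}$, where $\phi=\mathbb P[\operatorname{Bin}(\ell,p)\ge k]$. There are at most $4^n$ triples, so it suffices to show that $\phi q\to\infty$. We argue along subsequences.

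If $\ell p\ge2k$, then $\phi\to1$, and $q\to\infty$.

If $\ell p<2k$, then $np^2=O(k)=o(\kappa)$. By (1), $\kappa=o(\log n)$, and hence $p=n^{-1/2+o(1)}$ and $\ell\ge k$. From $\phi\ge(\ell p/k)^k(1-p)^\ell$ we obtain
$$\log\frac1\phi\le k\log\frac{\kappa}{np^2}+O(k)=\frac k\kappa\log n+O(k)=o(\log n).$$
Since $q=n^{1/2+o(1)}$, this proves (∗).

Take disjoint sets $V_{\rm L},V_{\rm R}$ of $\lfloor n/2\rfloor$ nodes, and start with all weights zero. Suppose that at least $2M$ nodes of $V_{\rm L}$ are unused and at least $M$ nodes of $V_{\rm R}$ have weighted degree below $k$. By (∗), two of the former have $k$ common neighbors among the latter. Give weight 1 to these $2k$ links, and repeat as long as possible.

Since $k$ is even, no weighted degree exceeds $k$. When the procedure stops, on one of the two sides all but $2M$ nodes have weighted degree $k$. The average weighted degree is thus at least $(1-4\gamma-o(1))k$. Letting $\gamma\to0$ slowly makes the weighting balanced, with $k_{\rm eff}=(1+o(1))k$.

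The nonzero rows of the $V_{\rm L}\times V_{\rm R}$ block of $A$ come in equal pairs, so this block has rank at most $n/4$. Therefore $\operatorname{rank}(I-N)\le\operatorname{rank}A\le n/2$. ∎

### 4.3 Limits of the Law

Small numbers of common neighbors cannot replace the randomness of $G$. In the $d$-dimensional hypercube, two nodes have at most two common neighbors, yet the eigenvalue distribution of $A/\sqrt d$ tends to a Gaussian.

Sparsity is also needed. For fixed $0<p<1$, the unweighted matrix $A/\sqrt{np}$ of $G(n,p)$ has a limiting semicircle of variance $1-p$ rather than 1.

Finally, $\tilde r$ describes the bulk of the spectrum and does not bound every eigenvalue. In the setting of Section 4.1, give weight 0 to the links between two fixed halves of the nodes and weight 1 to the others. Corollary 3 applies, but $N$ has a second eigenvalue equal to 0.

## 5. Conclusion and Future Work

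For admissible matrices on a sparse random network, entries much smaller than $\kappa^{-1/2}$ influence the asymptotic eigenvalue distribution only through their squares, however they were chosen. The semicircle of [1] therefore describes the bulk for every balanced weighting with $k_{\rm eff}\gg\kappa$. In Erdős–Rényi networks, it can fail when $1\ll k_{\rm eff}\ll\kappa$.

We have not determined which limits occur when $k_{\rm eff}$ is of the same order as $\kappa$, nor the optimal rate of convergence. It would also be interesting to know whether, for $p\le n^{-c}$ and $k_{\rm eff}\to\infty$, heavily overlapping neighborhoods as in Theorem 8 are the only way for a balanced weighting to violate the law.
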